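# How Much Help Does Safe Learning Need? Optimal Regret–Query Tradeoffs Under Irreversible Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose errors may be permanent can still learn safely if it can consult a mentor. Plaut, Liévano-Karim, Zhu, and Russell proved this for Markov decision processes with states in $\mathbb R^n$, with regret and number of queries both $\tilde O(T^{(2n+1)/(2n+2)})$. We determine how much help is necessary. On state spaces of unit diameter, the minimax regret with $Q$ queries is $\Theta(\min\{T,\kappa LT^2Q^{-1-1/n}\})$. Here $L$ is the local generalization constant, $\kappa=d$ for policy classes of Littlestone dimension $d$, and $\kappa=d(1+\log_T(1/\sigma))$ for classes of VC dimension $d$ under $\sigma$-smooth dynamics. The optimal common exponent for regret and queries is therefore $2n/(2n+1)$. We also attain this exponent without knowing the baseline distribution, using only an oracle that returns a consistent policy. Finally, for unrestricted dynamics, we characterize the tradeoff for every individual policy class.

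## 1. Introduction

Learning by trial and error presumes that the learner survives its errors. A system that operates a vehicle or administers a treatment cannot count on this. One remedy is to let it consult a mentor before acting. Since the mentor's time is costly, we need to know how much of it safety requires.

Plaut et al. (2026) showed that consulting the mentor on a vanishing fraction of the steps is enough. They identified two obstacles to using their result: the rate deteriorates quickly with the dimension, and the algorithm for smooth dynamics must construct a cover of the policy class. We prove that the first obstacle is inherent in the model, and we remove the second.

### 1.1 Our Model

We work in their model. The agent lives through one trajectory of length $T$ in an unknown Markov decision process (MDP), without resets or any guarantee of recovery. Before each action, it may ask what the mentor would do. Its regret is measured against the reward that the mentor would collect on the mentor's own trajectory.

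The mentor's policy lies in a known class $\Pi$. The dynamics satisfy *local generalization*: borrowing the mentor's action from a state at distance $\varepsilon$ changes the next-state distribution by at most $L\varepsilon$.

The main theorem of Plaut et al. (2026) gives regret
$$O\big(L\,T^{\frac{2n+1}{2n+2}}(d\log T+\sigma^{-1})\big)$$
and $O\big(T^{\frac{2n+1}{2n+2}}(d+\sigma^{-1}+\mathbb E[\operatorname{diam}(\mathbf s)^n])\big)$ queries, where $\mathbf s$ is the agent's state sequence. This holds if $\Pi$ has VC dimension $d$ and the dynamics are $\sigma$-smooth with respect to a known baseline distribution. If $\Pi$ has Littlestone dimension $d$, it holds without smoothness and without the $\sigma^{-1}$ terms.

### 1.2 Our Contribution

**Theorems 4 and 5 (Informal).** *On state spaces of unit diameter, the best regret achievable with $Q$ queries has order $\min\{T,\ \kappa LT^2/Q^{1+1/n}\}$, with $\kappa$ as in the table.*

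| Setting | Previous regret factor | Our upper bound | Our lower bound $\kappa$ |
|---|---|---|---|
| 1. Littlestone dimension $d$ | $d\log T$ | $d$ | $d$ |
| 2. VC dimension $d$, known baseline | $d\log T+1/\sigma$ | $d(1+\log_T\frac1\sigma)$ | $d(1+\log_T\frac1\sigma)$ |
| 3. VC dimension $d$, unknown baseline | no result | $\frac d\sigma\log^2T$ | $\frac d\sigma$ |

*Optimal rates.* In the two settings of the earlier theorem, our bounds match up to absolute constants, which do not depend even on $n$. The exponent $2n/(2n+1)$ in the upper bound could already be obtained by retuning the reductions of Plaut et al. (2026). What is new is the matching lower bound, the removal of $\log T$, and the exponential improvement in $\sigma$. In particular, polynomially small $\sigma$ costs only a constant factor.

*No cover and no baseline.* In Setting 3, the algorithm accesses $\Pi$ only by requesting a policy consistent with its data. The analysis rests on a new mistake bound: along a smooth Markov chain, a consistent learner that updates only on mistakes makes $O(d\sigma^{-1}\log^2T)$ of them in expectation (Theorem 3). No mixing assumption is needed.

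*Every policy class.* For dynamics without smoothness, we give one quantity that determines the query complexity of each class, up to constant factors in regret and queries (Theorem 6). It yields a necessary and sufficient combinatorial condition for sublinear regret with sublinear queries (Corollary 7).

## 2. Prior Work

### 2.1 External Help

Kosoy (2019) and Maillard et al. (2019) use outside help in finite MDPs with traps. Plaut et al. (2025) introduced local generalization and the nearest-neighbor test that our algorithm uses. Their impossibility result requires a VC dimension that grows with the horizon, so it does not limit the rate for a given $d$. Plaut et al. (2026) extended the positive result to MDPs. We know of no subsequent improvement to their theorem, and no previous lower bound under its assumptions.

### 2.2 Smoothed Online Learning

With a known baseline, VC classes can be learned against smooth adversaries through covers (Haghtalab et al., 2024). With an unknown baseline, sublinear regret remains possible (Block et al., 2024; Blanchard, 2025), even with oracle-efficient agnostic algorithms (Voitovych et al., 2026). However, order $\sqrt{dT/\sigma}$ mistakes are then unavoidable, even with realizable labels (Blanchard, 2025).

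A square-root mistake bound gives nothing in our reduction when $n\ge2$. Theorem 3 gets below it by using the Markov property. Its last step adapts a counting argument of Xie et al. (2023) and Block et al. (2024), which we apply to windows of the trajectory instead of single states.

### 2.3 Other Related Work

Querying at random comes from label-efficient prediction (Cesa-Bianchi et al., 2005). Abstaining unless a vote is nearly unanimous comes from Sayedi et al. (2010), who build on Li et al. (2008). Measuring errors along the expert's trajectory is standard in imitation learning (Ross and Bagnell, 2010; Foster et al., 2024).

The quantity in Theorem 6 is related to the extended Littlestone dimension (Zhang and Chaudhuri, 2016) and the randomized Littlestone dimension (Filmus et al., 2023). Those dimensions concern mistakes of unit cost, whereas our costs vary and are never revealed. Corollary 7 uses a margin version of the eluder dimension (Russo and Van Roy, 2013; Li et al., 2022).

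## 3. Preliminaries

### 3.1 Instances, Protocol, and Objectives

As in the main theorem of Plaut et al. (2026), the state space $\mathcal S\subseteq\mathbb R^n$ is countable, the actions are $\{0,1\}$, and the horizon $T\ge2$ is known. An *instance* consists of a transition function $P$, an initial distribution $\mathcal D_1$, a reward function $r:\mathcal S\times\{0,1\}\to[0,1]$, and a deterministic mentor policy $\pi^m\in\Pi$.

At step $t$, the agent observes $s_t$ and decides whether to query. A query reveals $\pi^m(s_t)$. The agent then chooses $a_t$, and $s_{t+1}\sim P(s_t,a_t)$. Rewards are not observed.

Let $\mathrm{Qry}$ be the expected number of queries. With $s_t^m$ denoting the states generated by following $\pi^m$, let
$$\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^T r(s_t^m,\pi^m(s_t^m))-\sum_{t=1}^T r(s_t,a_t)\Big].$$

### 3.2 Assumptions

Every instance satisfies $L$-local generalization:
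$$\|P(s,\pi^m(s))-P(s,\pi^m(s'))\|_{TV}\le L\|s-s'\|\qquad\text{for all }s,s'\in\mathcal S.$$
We take $L\ge1$ and $d\ge1$. There is no regularity assumption on $r$.

For $\sigma\in(0,1]$, a distribution $p$ is *$\sigma$-smooth* with respect to a baseline distribution $\beta$ if $p\le\beta/\sigma$ pointwise. An instance is $\sigma$-smooth if $\mathcal D_1$ and all $P(s,a)$ are. We study three settings.

1. $\Pi$ has Littlestone dimension at most $d$. Put $\kappa=\bar\kappa=d$.
2. $\Pi$ has VC dimension at most $d$, and the instance is $\sigma$-smooth with respect to a known $\beta$. Put $\kappa=\bar\kappa=d(1+\ln(1/\sigma)/\ln T)$.
3. The conditions are those of Setting 2, but $\beta$ is unknown and may depend on the instance. Put $\kappa=d/\sigma$ and $\bar\kappa=\kappa\ln^2T$.

The notation $O(\cdot)$ and $\Omega(\cdot)$ in our results hides only absolute constants.

### 3.3 Further Technical Definitions

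For a policy $\pi$, define
$$\gamma_\pi(s,a)=\min\{1,\ L\operatorname{dist}(s,\pi^{-1}(a))\},\qquad c_\pi(s,a)=\mathbf 1[a\ne\pi(s)]+T\gamma_\pi(s,a),$$
where the distance to the empty set is infinite. Local generalization is equivalent to $\|P(s,a)-P(s,\pi^m(s))\|_{TV}\le\gamma_{\pi^m}(s,a)$ for all $s,a$. We call $c_\pi(s,a)$ the *harm* of action $a$. It is zero when $a=\pi(s)$.

In the *shadow run* of an algorithm, queries are answered as usual, but the next state is always drawn from $P(s_t,\pi^m(s_t))$. We write $\mathbb E_{\rm sh}$ for expectation in this run, and call the ordinary execution the *real run*.

**Lemma 1.** *Every algorithm satisfies $\mathrm{Reg}\le2\,\mathbb E_{\rm sh}\min\{T,\sum_{t=1}^T c_{\pi^m}(s_t,a_t)\}$.*

The proof is in Appendix A. We also use the following published facts.

- **(F1)** If $\Pi$ has Littlestone dimension at most $d$, a deterministic online learner makes at most $d$ mistakes on every sequence labeled by a member of $\Pi$ (Littlestone, 1988).
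- **(F2)** A class of VC dimension at most $d$ induces at most $(N+1)^d$ patterns on $N$ points (the Sauer–Shelah lemma). For every $\beta$ and $\eta\in(0,1]$, it contains an *$\eta$-cover* of size at most $(41/\eta)^d$ (Haussler, 1995). That is, each member of the class differs from some member of the cover on a set of $\beta$-mass at most $\eta$.
- **(F3)** Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be convex. If $\Phi:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_x\sup_y\Phi=\sup_y\min_x\Phi$ (Fan, 1953).

## 4. Upper Bounds: Regret in MDPs → Prediction with Abstention

### 4.1 The Reduction

A *predictor* is a deterministic map $f(Z,s)\in\{0,1,\bot\}$, where $Z$ is a list of labeled states and $\bot$ means abstention. Algorithm 1 follows the design of Plaut et al. (2026), with two changes. The predictor may abstain, and we cap the number of wrong proposals that the nearest-neighbor test may intercept. Because of the cap, we need a mistake bound only in the shadow run.

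> **Algorithm 1.** Inputs: a predictor $f$ and a number $k\in[1,T]$.
>
> Set $\varepsilon=3k^{-1/n}$ and $w=0$, and let $X$ and $Z$ be empty. At each step $t$:
>
> 1. Compute $\tilde a_t=f(Z,s_t)$ and independently draw $\xi_t\sim\mathrm{Bernoulli}(k/T)$.
> 2. Call the step *unfamiliar* if $\tilde a_t\ne\bot$, $w<k$, and no $(s,\tilde a_t)\in X$ has $\|s-s_t\|\le\varepsilon$.
> 3. If $\tilde a_t=\bot$, or $\xi_t=1$, or the step is unfamiliar, query and play $\pi^m(s_t)$. Otherwise play $\tilde a_t$.
> 4. If $\tilde a_t=\bot$ or $\xi_t=1$, append $(s_t,\pi^m(s_t))$ to $Z$.
> 5. If the step is unfamiliar, add $(s_t,\tilde a_t)$ to $X$ when $\tilde a_t=\pi^m(s_t)$, and increase $w$ by one otherwise.

Let $U$ count the steps with $\tilde a_t=\bot$. Let $M$ count the steps with $\xi_t=1$ and $\tilde a_t=1-\pi^m(s_t)$.

**Theorem 2 (Reduction).** *Algorithm 1 satisfies*
$$\mathrm{Reg}\le\frac{10LT^2}{k^{1+1/n}}\,\mathbb E_{\rm sh}[M],\qquad \mathrm{Qry}\le\mathbb E[U]+5k+2k\,\mathbb E[\operatorname{diam}(\mathbf s)^n].$$

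The proof is in Appendix A.

### 4.2 Applying the Reduction

We use one predictor for each setting.

1. Run the learner from (F1) on $Z$.
2. For each $j\ge1$, take a $2^{-j}$-cover $\Pi_j$ from (F2) and give each member weight $2^{-j}/|\Pi_j|$. The members consistent with $Z$ cast a weighted vote. Abstain if both actions receive at least a fraction $T^{-1/8}$ of the vote, and otherwise follow the majority. If no member is consistent, output $0$.
3. Keep one policy in $\Pi$ and follow it. When a new entry of $Z$ contradicts it, replace it by any policy in $\Pi$ consistent with $Z$.

The third predictor requires the following result, proved in Appendix B.

**Theorem 3 (Consistent learning along smooth Markov chains).** *Let $x_1,x_2,\dots$ be a time-homogeneous Markov chain on a countable set. Suppose its initial distribution and all its transition distributions are $\sigma$-smooth with respect to a common $\beta$. Let $\mathcal E$ be a family of sets of VC dimension at most $d$.*

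*Put $\tau_0=0$. At time $\tau_{j-1}$, choose a set $E_j\in\mathcal E$ that contains none of the states seen so far, as any function of those states. Let $\tau_j$ be the time of the first visit to $E_j$. Then*
$$\mathbb E\,\#\{j\ge1:\tau_j\le T\}=O\Big(\frac d\sigma\ln^2T\Big).$$

**Theorem 4 (Final guarantee for multichain MDPs).** *In each of Settings 1–3, for every $k\in[1,T]$, Algorithm 1 with the corresponding predictor satisfies*
$$\mathrm{Reg}=O\Big(\frac{\bar\kappa LT^2}{k^{1+1/n}}\Big),\qquad \mathrm{Qry}=O\Big(k\big(1+\mathbb E[\operatorname{diam}(\mathbf s)^n]\big)+\kappa T^{1/4}\Big).$$
*The term $\kappa T^{1/4}$ is needed only in Setting 2. In particular, $k=T^{\frac{2n}{2n+1}}$ gives $\mathrm{Reg}=O\big(\bar\kappa LT^{\frac{2n}{2n+1}}\big)$.*

*The algorithm uses neither $L$ nor $\sigma$. In Setting 3 it also uses neither $d$ nor $\beta$, and after initialization it makes at most one consistency-oracle call per mentor query.*

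The proof is in Appendix A.

### 4.3 Key Proof Idea

A window of a smooth Markov chain is itself $\sigma$-smooth, with respect to the law of a window started from $\beta$. This holds for every window length, because only the first state of the window depends directly on the past.

To prove Theorem 3, we choose windows long enough that each contains a mistake with probability at least $1/2$. A square-root bound allows only about $\sqrt{Nd/\sigma}$ of $N$ such windows to contain a mistake. Hence $N$ is at most about $d/\sigma$. Only logarithmically many window lengths are needed.

## 5. Lower Bounds: The Minimax Tradeoff

Fix a setting and the parameters $n,d,L,\sigma$. A *problem* specifies a state space $\mathcal S\subseteq\mathbb R^n$ of diameter at most $1$, a class $\Pi$ allowed by the setting, and, in Setting 2, the baseline $\beta$.

Consider the algorithms that have $\mathrm{Qry}\le Q$ on every instance of the problem allowed by the setting. Take the infimum of their worst-case regrets. Let $R^*(T,Q)$ be the supremum of this value over problems.

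**Theorem 5 (Minimax regret).** *There are absolute constants $c,C,T_0>0$ such that the following holds in each setting. If $n\ge1$, $d\ge2$, $\sigma\le1/2$, $T\ge T_0$, $\kappa\le\sqrt T$, and $1\le Q\le T/4000$, then*
$$c\min\Big\{T,\frac{\kappa LT^2}{Q^{1+1/n}}\Big\}\ \le\ R^*(T,Q)\ \le\ C\min\Big\{T,\frac{\bar\kappa LT^2}{Q^{1+1/n}}\Big\}.$$

It follows that regret and queries cannot both be $o(T^{2n/(2n+1)})$ in the worst case. Under the same conditions, average regret $\rho<c$ at query rate $q$ requires $T\ge(c\kappa L/\rho)^nq^{-(n+1)}$. Thus the exponential dependence on the dimension is unavoidable.

The proof, in Appendix C, hides about $\kappa$ dangerous states among $\Theta(Q)$ states spaced about $Q^{-1/n}$ apart. The agent misses a constant fraction of them and visits each about $T/Q$ times. Each visit can lead to a trap with probability about $LQ^{-1/n}$, and the trap costs order $T$.

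## 6. The Tradeoff for an Arbitrary Policy Class

Theorem 5 concerns the hardest class of a given dimension. We now fix $L$, a countably infinite $\mathcal S$, and any nonempty $\Pi$, and assume no smoothness. The proofs in this section work for any metric on $\mathcal S$. Let $Q_T^*(R)$ be the infimum of the worst-case value of $\mathrm{Qry}$ among algorithms with $\mathrm{Reg}\le R$ on every instance.

### 6.1 Risk Depth

A *scenario* is a finitely supported distribution over pairs $(\pi,x)$, where $\pi\in\Pi$ and $x$ is a finite sequence of states. The *view* at step $i$ is
$$v_i=(x_1,\pi(x_1),\dots,x_{i-1},\pi(x_{i-1}),x_i).$$
Its *risk* is $\min_a\mathbb E[c_\pi(x_i,a)\mid v_i]$, where the conditioning includes the event that step $i$ exists.

For $\lambda>0$, the *risk depth* $D_T(\lambda)$ is the supremum, over scenarios, of the expected number of steps with risk greater than $\lambda$. It measures how often an observer who sees every past mentor action can be left without a safe choice. Its definition involves neither transition functions nor query strategies.

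### 6.2 The Characterization

**Theorem 6 (Query complexity of every class).** *For $0<R\le T/20$,*
$$\frac1{4100}\min\Big\{T,D_T\Big(\frac{10^6R}{T}\Big)\Big\}\ \le\ 1+Q_T^*(R)\ \le\ 6+5\min\Big\{T,D_T\Big(\frac R{16T}\Big)\Big\}.$$

To obtain a combinatorial criterion, let $e(\varepsilon)$ be the supremum of the integers $N$ for which there are states $x_1,\dots,x_N$ and policies $\pi_0,\dots,\pi_N\in\Pi$ such that, for every $i\ge1$,
$$\pi_i=\pi_0\text{ on }\{x_1,\dots,x_{i-1}\},\qquad \operatorname{dist}\big(x_i,\pi_i^{-1}(\pi_0(x_i))\big)>\varepsilon.$$

**Corollary 7.** *The following are equivalent.*

1. *Worst-case regret $o(T)$ is achievable with $o(T)$ expected queries in the worst case.*
2. *$D_T(\lambda)=o(T)$ for every fixed $\lambda>0$.*
3. *$\Pi$ has finite Littlestone dimension, and $e(\varepsilon)<\infty$ for every $\varepsilon>0$.*

Both results are proved in Appendix D. Neither requires a bounded state space.

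## 7. Conclusion

We have determined the minimax tradeoff between regret and help in the two settings of Plaut et al. (2026). When the baseline is unknown, a consistency oracle attains the same exponent, and the optimal dependence on $1/\sigma$ changes from logarithmic to linear.

Three questions remain. In Setting 3, a factor $\ln^2T$ separates our bounds. Our predictors for Settings 1 and 2 need not be efficient. Finally, Theorem 6 treats unrestricted dynamics, and we do not have its analogue for smooth dynamics.

## Appendix A. Upper Bound Proofs

**Proof of Lemma 1.** Start the real and shadow runs at the same state. While their histories agree, use the same randomness for the algorithm and couple the next states maximally. The conditional probability that they separate after step $t$ is at most $\gamma_{\pi^m}(s_t,a_t)$. The shadow states have the law of the mentor's trajectory.

Let $c_t$ be the shadow harm at step $t$. Let $\tau$ be the first $t$ with $c_1+\dots+c_t>T$, or $T+1$ if there is none. The event $\{t<\tau\}$ is determined before the transition at step $t$. Hence the probability of separating after some step $t<\tau$ is at most $\mathbb E_{\rm sh}\sum_{t<\tau}\gamma_{\pi^m}(s_t,a_t)$.

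If $\tau=T+1$ and the runs never separate, the reward difference is at most the number of wrong actions. Otherwise it is at most $T$. Therefore
$$\mathrm{Reg}\le\mathbb E_{\rm sh}\sum_{t<\tau}c_t+T\Pr[\tau\le T].$$
Each of the two terms is at most $\mathbb E_{\rm sh}\min\{T,\sum_tc_t\}$. ∎

**Proof of Theorem 2.** Let $W$ count all steps with $\tilde a_t=1-\pi^m(s_t)$. Since $\xi_t$ is independent of $(s_t,\tilde a_t)$, we have $\mathbb E_{\rm sh}W=(T/k)\,\mathbb E_{\rm sh}M$.

If $W<k$, then $w<k$ throughout. Every wrong action played is then the mentor's action at some state within distance $\varepsilon$, so its harm is at most $1+TL\varepsilon$. If $W\ge k$, then $T\le TW/k$. In both cases,
$$\min\Big\{T,\sum_tc_t\Big\}\le W\Big(1+TL\varepsilon+\frac Tk\Big)\le5LTk^{-1/n}W,$$
where we used $1\le T/k\le LTk^{-1/n}$. Lemma 1 gives the regret bound.

In the real run, the number of queries is at most $U+\sum_t\xi_t+\lceil k\rceil+|X|$. States in $X$ with the same label are more than $\varepsilon$ apart. Put $\Delta=\operatorname{diam}(\mathbf s)$. If $\Delta\le\varepsilon$, there is at most one state per label. Otherwise, comparing volumes of balls gives at most $(1+2\Delta/\varepsilon)^n\le(3\Delta/\varepsilon)^n=k\Delta^n$ per label. Thus $|X|\le2+2k\Delta^n$, and the query bound follows. ∎

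**Proof of Theorem 4.** By Theorem 2, it suffices to bound $\mathbb E_{\rm sh}M$ and $\mathbb EU$.

*Setting 1.* We have $U=0$, and $M\le d$ by (F1).

*Setting 2.* Let $j=\lceil\log_2(T^2/\sigma)\rceil$. Some $\tilde\pi\in\Pi_j$ differs from $\pi^m$ on a set of $\beta$-mass at most $\sigma/T^2$. In either run, this set is visited with probability at most $1/T$. That event contributes at most $1$ to each expectation.

If the set is not visited, $\tilde\pi$ stays consistent. The total consistent weight then starts at $1$ and stays at least $e^{-H}$, where
$$H=j\ln2+d\ln(41\cdot2^j)=O(\kappa\ln T).$$
An abstention multiplies this weight by at most $1-T^{-1/8}$. A step counted by $M$ multiplies it by at most $T^{-1/8}$. Hence
$$U\le HT^{1/8}=O(\kappa T^{1/4}),\qquad M\le 8H/\ln T=O(\kappa).$$

*Setting 3.* Again $U=0$. In the shadow run, $x_t=(s_t,\xi_t)$ is a time-homogeneous Markov chain, $\sigma$-smooth with respect to $\beta\otimes\mathrm{Bernoulli}(k/T)$. The sets
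$$E_\pi=\{s:\pi(s)\ne\pi^m(s)\}\times\{1\},\qquad\pi\in\Pi,$$
form a family of VC dimension at most $d$. A policy $\pi$ is consistent with $Z$ exactly when the chain has not visited $E_\pi$. The predictor changes its policy exactly when the current set is visited, and $M$ counts these visits. Theorem 3 gives $\mathbb E_{\rm sh}M=O(\bar\kappa)$. ∎

## Appendix B. Proof of the Markov Chain Mistake Bound

### B.1 Proof Notation

The count in Theorem 3 is at most $T$, so we may assume $\sigma\ge1/T$. We may also round $T$ up to a power of two.

Put $N=16T^4$ and $\eta=1/(2N)$. Let $\mathcal C\subseteq\mathcal E$ be an $\eta$-cover from (F2). For each $E\in\mathcal E$, fix $\tilde E\in\mathcal C$ with $\beta(E\triangle\tilde E)\le\eta$. For a distribution $p$ and a function $g$, write $p(g)=\sum_yp(y)g(y)$.

### B.2 Proof

**Step 1: the cover is accurate along the trajectory.** We claim that, with probability at least $1-T^{-2}$, every set $E\triangle\tilde E$ contains $x_t$ for at most $4d$ times $t\le2T$. Haghtalab et al. (2024) obtain statements of this kind by coupling. We give a direct proof.

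Let $b=4d+1$, and assume $b\le2T$, since otherwise the claim is trivial. Draw $b+N$ independent points from $\beta$. Let $\alpha$ be the probability that some $E\triangle\tilde E$ contains the first $b$. Given such a set, it misses the other $N$ points with probability at least $1-N\eta=1/2$.

By (F2), these sets induce at most $(N+b+1)^{2d}\le(8T^2)^{4d}$ patterns on the sample. By symmetry, all $b$-element index sets are equally likely to be patterns. Hence $\alpha\le2(8T^2)^{4d}/\binom{N+b}b$.

The joint law of the chain at any $b$ distinct fixed times is at most $\sigma^{-b}\beta^{\otimes b}$ pointwise. The claim therefore fails with probability at most
$$\binom{2T}b\sigma^{-b}\alpha\le2(8T^2)^{4d}\Big(\frac{2T^2}N\Big)^b=\frac1{4T^2}.$$

**Step 2: assigning time scales.** For each $j$ with $\tau_{j-1}<T$, *episode* $j$ starts at $\tau_{j-1}$ and has length $\tau_j-\tau_{j-1}$, possibly infinite. It suffices to bound the expected number of episodes.

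The *scale* of an episode is the least $\ell\in\{1,2,4,\dots,T\}$ such that, given the past at its start, its length is at most $\ell$ with probability at least $1/2$. If there is no such $\ell$, its scale is $2T$. Call an episode *long* if its length exceeds half its scale.

By minimality, each episode is long with conditional probability at least $1/2$. So the expected number of episodes is at most twice the expected number of long episodes. At most one long episode has scale $2T$.

Fix $\ell\le T$. Go through the episodes of scale $\ell$ in order. Select the first, and then select each one that starts at least $\ell$ steps after the last selected start. This gives stopping times $u_1<\dots<u_J$. The *windows* $(u_i,u_i+\ell]$ are disjoint and end by time $2T$.

Every episode of scale $\ell$ starts in some $[u_i,u_i+\ell)$, and at most two long ones start in each such interval. Hence there are at most $2J$ long episodes of scale $\ell$.

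**Step 3: a chosen set was unlikely to meet the earlier windows.** Let $p_i$ be the conditional law of $x_{u_i+1}$ given the past. Let $g_E(y)$ be the probability that the chain started at $y$ meets $E$ within its first $\ell$ states, counting $y$. By the strong Markov property, window $i$ meets a fixed set $E$ with conditional probability $p_i(g_E)$.

For $C\in\mathcal C$, let $Y_i(C)$ indicate that window $i$ meets $C$. Since $1-p/2\le e^{-p/2}$, the product
$$\prod_{i\le j}2^{-Y_i(C)}e^{p_i(g_C)/2}$$
is a nonnegative supermartingale in $j$, with factors equal to $1$ after the last window. Ville's inequality and a union bound show that, with probability at least $1-T^{-2}$,
$$\sum_{i\le j}p_i(g_C)\le2\sum_{i\le j}Y_i(C)+2\ln(T^2|\mathcal C|)\qquad\text{for all }j\le J,\ C\in\mathcal C.$$

Assume this event and the event of Step 1. Let $E$ be the set chosen at time $u_j$, and write $g_j=g_E$. It meets no earlier window, so $\tilde E$ meets at most $4d$ earlier windows. Smoothness gives $|p_i(g_E)-p_i(g_{\tilde E})|\le\ell\eta/\sigma$. These errors sum to at most $1$, because $J\ell\le2T$. Together with the definition of the scale, this gives
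$$\sum_{i<j}p_i(g_j)\le H\qquad\text{and}\qquad p_j(g_j)\ge\frac12,\tag{1}$$
where $H=8d+2\ln(T^2|\mathcal C|)+1=O(d\ln T)$.

**Step 4: counting the windows.** Define
$$A_j=\Big\{y:\sum_{i<j}p_i(y)\ge\frac{4H}\sigma\beta(y)\Big\}.$$
On $A_j$ we have $p_j\le\beta/\sigma\le\frac1{4H}\sum_{i<j}p_i$. By (1), $A_j$ contributes at most $1/4$ to $p_j(g_j)$. Since $g_j\le1$, we get $p_j(A_j^c)\ge1/4$.

For a fixed $y$, considering the last $j$ with $y\notin A_j$ shows that
$$\sum_{j:\,y\notin A_j}p_j(y)\le\frac{4H+1}\sigma\beta(y).$$
Summing over $y$ gives $J\le4(4H+1)/\sigma$.

There are $1+\log_2T$ scales $\ell\le T$. Except with probability at most $(2+\log_2T)/T^2$, the number of long episodes is therefore $O(H\sigma^{-1}\ln T)$. It never exceeds $T$. Taking expectations proves Theorem 3. ∎

## Appendix C. Lower Bound Proofs

### C.1 Proof Notation

A *trap instance* has an absorbing state $\dagger$ of reward zero that the mentor never visits. At every state the mentor can visit,
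$$r(s,a)=\mathbf 1[a=\pi^m(s)],\qquad P(s,a)=(1-\phi(s,a))P(s,\pi^m(s))+\phi(s,a)\,\mathbf 1_\dagger.$$
Here $\mathbf 1_\dagger$ is the point mass at $\dagger$, and $\phi(s,\pi^m(s))=0$.

We can generate the real run from the shadow run by killing it after step $t$ with probability $\phi(s_t,a_t)$, using independent coins. Let $\delta$ be the probability of a kill after some step $t\le T/2$.

**Lemma 8.** *In a trap instance, the expected number of wrong actions in the real run is at most $\mathrm{Reg}$. The first $\lfloor T/2\rfloor$ steps of the two runs agree except with probability at most $\delta$, and*
$$\mathbb E_{\rm sh}\Big[1-\exp\Big(-\sum_{t\le T/2}\phi(s_t,a_t)\Big)\Big]\le\delta\le\frac{2\,\mathrm{Reg}}T.$$

**Proof.** The mentor earns $T$. Every wrong action earns zero, and a kill by step $T/2$ forfeits at least $T/2$ reward. The runs agree until a kill. Given the shadow run, the survival probability is $\prod_{t\le T/2}(1-\phi(s_t,a_t))$, and $1-\phi\le e^{-\phi}$. ∎

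### C.2 Proof of Theorem 5

**The upper bound.** Theorem 4 gives $\mathrm{Qry}\le C_1(k+\kappa T^{1/4})$ for an absolute $C_1\ge1$. If $Q\le2C_1\sqrt{\kappa T}$, the claimed regret bound has order $T$, so the agent need not query. Otherwise take $k=Q/(2C_1)$. Then $k\ge\sqrt{\kappa T}\ge\kappa T^{1/4}$, so the budget is respected and Theorem 4 gives the claim.

**Parameters for the lower bound.** We may assume $Q\ge\sqrt{\kappa T}$. Raising a smaller budget to this value only helps the agent and leaves the claimed bound equal to $cT$. It also preserves $Q\le T/4000$ when $T_0$ is large. In particular, $Q\ge\kappa$. Choose integers $g,h\ge1$ as follows.

| Setting | $g$ | $h$ |
|---|---|---|
| 1 | $d$ | $1$ |
| 2 | $\lfloor d/2\rfloor$ | $1+\lfloor\ln(1/(2\sigma))/\ln(2T)\rfloor$ |
| 3 | $\lfloor d/2\rfloor$ | $\lfloor1/\sigma\rfloor-1$ |

In each case, $\kappa/12\le gh\le\kappa$. Put $B=\lceil2000Q/(gh)\rceil$ and $N=ghB$. Then $2000\le B\le T$ and $2000Q\le N\le2001Q$.

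**States.** Put $\varepsilon=\frac14(N+1)^{-1/n}$. By a volume comparison, a maximal $2\varepsilon$-separated subset of an open ball of radius $1/2$ has at least $N+1$ points. Small neighborhoods of these points give $N+1$ *clusters* inside the ball, at mutual distance at least $\varepsilon$.

Put $\dagger$ in one cluster, and index the others by $[g]\times[h]\times[B]$, where $[j]=\{1,\dots,j\}$. For each $i\in[g]$, level $j\in[h]$, and word $w\in[B]^j$, place a distinct state $(i,w)$ in cluster $(i,j,w_j)$.

**Policies.** For $z\in[B]^{g\times h}$ and a word $w$ of length $j$, let
$$\pi_z(i,w)=1\iff w_{<j}=z_{i,<j}\ \text{ and }\ w_j\ne z_{ij}.$$
Let $\pi_z(\dagger)=0$, and let $\Pi$ consist of all the $\pi_z$.

If $h=1$, predicting $1$ at every state other than $\dagger$ until it is labeled $0$ makes at most $g$ mistakes. So the Littlestone dimension is at most $g$.

For general $h$, take $b$ states with the same index $i$. Among their words and the parents of those words, consider the longest one that is a prefix of $z_i$, if there is one. This determines all $b$ labels, so there are at most $2b+1$ patterns. Thus no three such states are shattered, and the VC dimension is at most $2g$.

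**Dynamics.** For a given $z$, *group* $(i,j)$ consists of the $B$ states $(i,(z_{i,<j},b))$ with $b\in[B]$. Its *special* state is the one with $b=z_{ij}$. Let $U_j$ be the uniform distribution on the union of the $g$ groups at level $j$.

The mentor starts from $U_1$. After each step, an independent clock rings with probability $h/T$. A ring raises the level by one, unless it is already $h$. The next state is drawn from $U_j$, where $j$ is the resulting level. Use this rule for the mentor's action at every state other than $\dagger$.

Complete this to a trap instance. Set $\phi(s,1)=\gamma:=\min\{1,L\varepsilon\}$ at special states, and $\phi=0$ otherwise. The policy $\pi_z$ is zero on the whole cluster of a special state, so local generalization holds.

The initial distribution and all transitions are mixtures of $\mathbf 1_\dagger,U_1,\dots,U_h$. In Setting 3, take $\beta$ to be the average of these $h+1$ distributions. Density ratios are then at most $h+1\le1/\sigma$.

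In Setting 2, replace $U_j$ in this average by the uniform distribution on all level-$j$ states. The resulting $\beta$ does not depend on $z$, and density ratios are at most
$$(h+1)B^{h-1}\le2(2T)^{h-1}\le1/\sigma.$$

**Many steps are taken without the relevant information.** Fix an algorithm that respects the budget, and draw $z$ uniformly. Let $R$ and $\delta$ be its regret and kill probability, averaged over $z$. We may assume $R\le T/1000$, so $\delta\le1/500$ by Lemma 8. From now on we work in the shadow run.

Call step $t\le T/2$ *active* if the clock rang fewer than $h$ times before it and at most $20Q$ queries were made through step $t$. By Markov's inequality and Lemma 8, each such step is active with probability at least $1-\frac12-\frac1{20}-\delta$. The expected number of active steps is therefore at least $T/5$.

Call an active step *fresh* if its state has not been queried at this or any earlier step, and the special state of its group has not been queried either. We use the following observation.

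> $(*)$ Suppose the current state is in group $(i,j)$, whose special state has not been queried. Given the states, clock rings, algorithm randomness, and answers so far, the special state is uniform among the unqueried states of that group.

Indeed, all states so far have level at most $j$, so the distributions from which they were drawn do not involve $z_{ij}$. The only information about $z_{ij}$ comes from answers within the group.

Only the first $\lfloor20Q\rfloor$ queries can make an active step fail to be fresh. At most $40Q/B$ groups receive more than $B/2$ of them. By $(*)$, a query in a group with at most $B/2$ earlier queries discovers the special state with probability at most $2/B$. So these queries discover at most $80Q/B$ special states in expectation.

After any query, later active steps at the same level must precede the next ring. The conditional expected number of steps before that ring is at most $T/h$, and their states are drawn independently from $U_j$. Thus a queried state accounts for at most $T/N$ later active steps in expectation. A group whose special state is discovered accounts for at most $T/(gh)$. The expected number of active steps that are not fresh is therefore at most
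$$20Q+20Q\frac TN+\frac{80Q}B\cdot\frac T{gh}=20Q+\frac{100QT}N\le\frac T{10}.$$
So there are at least $T/10$ fresh steps in expectation.

**Fresh steps cause regret.** A fresh step with action $0$ is either at a special state or a wrong action. By Lemma 8, the expected number of these is at most
$$\frac T{2B}+R+\frac{\delta T}2\le\frac T{20}.$$
Hence at least $T/20$ fresh steps have action $1$, in expectation.

Let $Y$ count the steps $t\le T/2$ with action $1$ at a special state. By $(*)$, $\mathbb EY\ge T/(20B)$. Also, $Y$ is at most the number of visits to special states by time $T/2$, which is $\mathrm{Binomial}(\lfloor T/2\rfloor,1/B)$. Since $B\le T$, this gives $\mathbb EY^2\le(T/B)^2$. The Paley–Zygmund inequality yields $\Pr[Y\ge T/(40B)]\ge1/1600$. By Lemma 8,
$$R\ge\frac T{3200}\big(1-e^{-\gamma T/(40B)}\big)=\Omega\Big(\min\Big\{T,\frac{L\varepsilon T^2}B\Big\}\Big).$$
Finally, $1/B=\Omega(\kappa/Q)$ and $\varepsilon=\Omega(Q^{-1/n})$. Some $z$ has regret at least the average $R$, which proves the theorem. ∎

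## Appendix D. Characterization Proofs

### D.1 The Upper Bound in Theorem 6

Put $\lambda=R/(16T)$ and $D=D_T(\lambda)$. If $D+1\ge T$, always querying and following the mentor suffices. So assume $D+1<T$.

Extend harm by $c_\pi(s,\bot)=4\lambda$. For a map $F$ from views to distributions on $\{0,1,\bot\}$, define
$$\Phi(F;\pi,x)=\sum_i\big(\mathbb E_{a\sim F(v_i)}[c_\pi(x_i,a)]-\lambda\big).$$
Against a fixed scenario, choose $\bot$ at views of risk greater than $\lambda$, and a risk-minimizing action elsewhere. This gives $\mathbb E\Phi\le3\lambda D$.

The maps $F$ form a compact convex set in the product topology. Because scenarios have finite support, $\mathbb E\Phi$ is continuous in $F$. It is affine in both $F$ and the scenario. By (F3), a single $F$ satisfies
$$\Phi(F;\pi,x)\le3\lambda D\qquad\text{for all }\pi,x.\tag{2}$$

The agent forms a view $v$ from its previously queried pairs and the current state. If $F(v)(\bot)\ge1/2$, it makes a *forced* query. Otherwise it makes a *random* query with probability $p=(D+1)/T$. After a query it follows the mentor. Without a query, it samples from $F(v)$ conditioned on $\{0,1\}$.

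On an unforced step, let $b_t$ be the mean harm of this conditional distribution. Set $b_t=0$ on forced steps. Let $U$ count forced queries, and let $\xi_t$ indicate a random query.

Apply (2) to $\pi^m$ and the sequence of queried states. A forced query contributes at least $\lambda$, and a random query at least $b_t/2-\lambda$. So, on every path of either run,
$$\lambda U+\frac12\sum_t\xi_tb_t\le3\lambda D+\lambda\sum_t\xi_t.$$
Since $\mathbb E\sum_t\xi_t\le D+1$, we obtain $\mathrm{Qry}\le5(D+1)$. The expected shadow harm is at most
$$\mathbb E_{\rm sh}\sum_tb_t=\frac1p\,\mathbb E_{\rm sh}\sum_t\xi_tb_t\le8\lambda T.$$
Lemma 1 gives $\mathrm{Reg}\le16\lambda T=R$. ∎

### D.2 The Lower Bound in Theorem 6

Suppose an algorithm has $\mathrm{Reg}\le R$ and $\mathrm{Qry}\le Q$ on all instances. Put $\lambda=10^6R/T$ and $N=\lceil40(Q+1)\rceil$. If $N>T/100$, then $T\le4100(Q+1)$ and we are done. Otherwise put $\ell=\lfloor T/(100N)\rfloor\ge T/(200N)$. We show that $D_T(\lambda)\le N$.

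**Step 1: extracting a predictor.** Fix $\pi\in\Pi$ and distinct states $y_1,\dots,y_J$ with $J\le N$. Choose $\dagger$ outside this list. Consider the trap instance with mentor $\pi$ and $\phi=\gamma_\pi$ in which the mentor starts at $y_1$. For $j<J$, the mentor moves from $y_j$ to $y_{j+1}$ with probability $1/(8\ell)$, and otherwise stays. It stays at $y_J$ forever. States outside the list are absorbing and have reward zero. Local generalization holds, and Lemma 8 gives $\delta\le2R/T\le1/10$.

In the shadow run, the holding times $G_j$ are independent and geometric with mean $8\ell$. For $j=J$, draw such a variable separately. Define
$$A_j=\{G_1+\dots+G_{j-1}+\ell\le T/2,\ \ G_j\ge\ell\}.$$
The first condition fails with probability at most $0.08/0.49<1/6$, by Markov's inequality. The second fails with probability at most $1/8$. Thus $\Pr[A_j]\ge0.7$.

Let $A_j(a)$ be the event that $A_j$ holds and, during its first $\ell$ steps at $y_j$, the algorithm never queries and plays $a$ at least $\ell/2$ times. Let $\hat a_j$ be the smallest action $a$ with $\Pr[A_j(a)]\ge1/4$, or $\bot$ if there is none.

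These probabilities depend only on $y_1,\dots,y_j$ and $\pi(y_1),\dots,\pi(y_{j-1})$. We have therefore defined a deterministic online predictor.

**Step 2: bounding its abstentions and harm.** If $\hat a_j=\bot$, the shadow run queries $y_j$ by time $T/2$ with probability at least $0.2$. The real run does so with probability at least $0.1$. Hence the predictor abstains at most $10Q$ times.

If $\hat a_j$ is a wrong action, the real run plays it at $y_j$ at least $\ell/2$ times with probability at least $1/4-\delta\ge1/8$. By Lemma 8, there are at most $16R/\ell$ such indices.

With sums taken over $j$ such that $\hat a_j\ne\bot$, put
$$u=\frac\ell2\sum_j\gamma_\pi(y_j,\hat a_j),\qquad V=\frac\ell2\sum_j\gamma_\pi(y_j,\hat a_j)\,\mathbf 1[A_j(\hat a_j)].$$
Then $0\le V\le u$, $\mathbb EV\ge u/4$, and $V\le\sum_{t\le T/2}\phi(s_t,a_t)$. Lemma 8 and concavity give
$$\delta\ge\mathbb E[1-e^{-V}]\ge(1-e^{-u})/4.$$
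Since $\delta\le1/10$, it follows that $u\le8\delta\le16R/T$. The predictor's total harm is thus at most
$$\frac{16R}\ell+\frac{2Tu}\ell\le\frac{48R}\ell\le\frac{\lambda N}{100}.$$

**Step 3: applying it to a scenario.** Fix a scenario, and let $K$ count its steps of risk greater than $\lambda$. Their states are distinct, because a repeated state has risk zero. Run the predictor on the first $\min\{K,N\}$ of these steps.

Both the selection of a step and the prediction there are functions of the view. So every prediction other than $\bot$ has conditional expected harm greater than $\lambda$. Step 2 gives
$$\mathbb E\min\{K,N\}\le10Q+N/100\le N/2.$$

We now prove $\mathbb EK\le N$ by induction on the maximum sequence length in the scenario. The case of length zero is immediate. Conditioned on the view and label at the $N$th counted step, the remaining sequence forms a shorter scenario with the same risks. By induction,
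$$\mathbb EK\le\mathbb E\min\{K,N\}+N\Pr[K\ge N]\le2\,\mathbb E\min\{K,N\}\le N.$$
Hence $D_T(\lambda)\le N\le41(Q+1)$. ∎

### D.3 Proof of Corollary 7

**(1) ⇔ (2).** The function $D_T$ is nonincreasing. The lower bound in Theorem 6, applied with $R$ a sufficiently small fixed multiple of $T$, shows that (1) implies (2). Under (2), we can choose $\lambda_T\to0$ slowly enough that $D_T(\lambda_T)=o(T)$. The upper bound with $R=16\lambda_TT$ then gives (1).

**(3) ⇒ (2).** Let $d$ be the Littlestone dimension, and run the learner from (F1) along a scenario. Call a step *doubtful* if its prediction $a$ satisfies $\operatorname{dist}(x_i,\pi'^{-1}(a))>\varepsilon$ for some $\pi'\in\Pi$ consistent with the view.

The doubtful steps with correct predictions form a sequence of the kind defining $e(\varepsilon)$, with $\pi_0=\pi$. So at most $e(\varepsilon)+d$ steps are doubtful. On the other steps, the predictions have total harm at most $d(1+TL\varepsilon)$. Since the view determines whether a step is doubtful,
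$$D_T(\lambda)\le e(\varepsilon)+d+\frac{d(1+TL\varepsilon)}\lambda.$$
Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$.

**(2) ⇒ (3).** Suppose the Littlestone dimension is infinite. A uniformly random path through an arbitrarily deep shattered tree has risk at least $1/2$ at every step. Thus $D_T(1/4)=\infty$.

Suppose instead that $e(\varepsilon)=\infty$. Put $\gamma=\min\{1,L\varepsilon\}$ and, for large $T$, take a witnessing sequence of length $N=\lfloor\gamma T\rfloor-1$. Draw $j$ uniformly from $\{0,\dots,N\}$, and present $x_1,\dots,x_N$ labeled by $\pi_j$.

If the labels before step $i$ agree with $\pi_0$, then $j$ is conditionally uniform on $\{0,i,\dots,N\}$. The action $\pi_0(x_i)$ has expected harm at least $\gamma T/(N+1)\ge1$. The other action is wrong with probability at least $1/2$. There are at least $N/2$ such steps in expectation, so $D_T(1/4)\ge N/2$, which is not $o(T)$. ∎
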